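# A Cube-Root Law for the Direct Sum Problem in Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does a differentially private algorithm need in order to PAC learn $k$ concepts at once? We work in the model of Bun, Nissim and Stemmer, where each example carries one label per concept. Their general algorithms use about $\sqrt k$ examples, while their lower bound, proved for thresholds, is about $k^{1/3}$. We close this gap. Every finite class $\mathcal H$ over a finite domain $\mathcal X$ can be learned with error $\alpha$ and privacy parameter $\varepsilon$ from

$$\frac{k^{1/3}\min\{k,\log|\mathcal X|\}^{1/6}}{\alpha\varepsilon}$$

examples, up to a polynomial in $\log|\mathcal H|$ and other logarithmic factors. For decision stumps this number is also necessary.

Both bounds come from measuring what a learner reveals about its sample and adding this amount over subproblems. The lower bound follows the direct sum method of Nachum, Shafer and Yehudayoff, with a new hard distribution over distributions for thresholds. The algorithm spreads the information cost of the $k$ tasks so that no example bears much more than its share.

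## 1 Introduction

A dataset is seldom collected to answer a single question. The same medical records, for instance, may be used to learn predictors for many diseases. Without privacy this reuse is essentially free, since one sample of size proportional to the VC dimension serves all the concepts in a class. With privacy it is not, because every published predictor may reveal something more about the same people.

Bun, Nissim and Stemmer (2016) formulated this as the *direct sum problem of private learning*. A learner receives $n$ random points, each labeled by $k$ unknown concepts from a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. It must approximate all $k$ concepts while protecting each point together with all of its labels. How does $n$ grow with $k$?

Learning the concepts separately and composing the privacy guarantees gives $n\approx\sqrt k\log|\mathcal H|$. Bun et al. reduced the coefficient of $\sqrt k$ to the VC dimension, at the price of an additive term. They removed the dependence on $k$ for point functions and for parities under the uniform distribution. They also proved that agnostic learning requires $\tilde\Omega(\sqrt k)$ examples. For PAC learning, however, their lower bound is $\tilde\Omega(k^{1/3})$, and it is proved for thresholds. As far as we know, the gap between $k^{1/3}$ and $\sqrt k$ has remained open, even for thresholds.

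We approach the problem through information complexity. Nachum, Shafer and Yehudayoff (2018) proved that the information which a consistent and proper learner reveals about its sample roughly adds up when classes are combined. Their main observation is that one should look for a hard *distribution over distributions*, since no single distribution is hard for all learners. Independent copies of such a prior can be combined, because each copy sees the others as random coins. They remark that their ideas might extend to differential privacy, but they do not study private learners or examples with many labels.

Our first result is that, in low dimension, the square root can be avoided for every class. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $k$, $\log|\mathcal H|$, $1/\alpha$, $1/\beta$, $1/\varepsilon$ and $1/\delta$. Definitions appear in Section 2.

**Theorem 1 (Upper bound for finite classes).** *Let $\mathcal X$ be finite, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $\alpha,\beta,\varepsilon,\delta\in(0,1]$. For every $k$ there is a proper, $(\varepsilon,\delta)$-private and $(\alpha,\beta)$-accurate $k$-learner for $\mathcal H$ with sample size*

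$$n=\tilde O\left(\frac{k^{1/3}\,\min\{k,\log|\mathcal X|\}^{1/6}\,\log^{5/3}|\mathcal H|}{\alpha\varepsilon}\right).$$

The intuition for the cube root is as follows. One example moves a good estimate of a concept by about $1/n$. Once the estimate is blurred to constant accuracy, the information revealed about the example is about $1/n^2$. Composition charges this amount for all $k$ tasks. But when the labels are noiseless, an example matters only for concepts whose boundary passes close to it, and on average these form a $1/n$ fraction of the tasks. The average cost is therefore $k/n^3$. The difficulty is that privacy must hold for every example, including one that lies close to all $k$ boundaries.

Our second result shows that the sixth root of the dimension is necessary as well. Let $\mathcal T_{N,d}$ be the class of *decision stumps* $x\mapsto\mathbf 1[x_s>t]$ on $\{0,\dots,N-1\}^d$, where $s\in[d]$ and $0\le t<N$. Let $\mathcal T_{N,d}^r$ be its $r$-fold product: the domain consists of $r$ disjoint copies of the grid, and a concept chooses one stump on each copy.

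**Theorem 2 (Lower bound for stumps).** *There are constants $c,N_0>0$ for which the following holds. Let $N\ge N_0$ be a power of two, $k\ge dN$, $\alpha\le1/100$ and $\varepsilon\le1$. Suppose that $\mathcal T^r_{N,d}$ has an $(\varepsilon,\delta)$-private and $(\alpha,1/2)$-accurate $k$-learner, proper or not, with sample size $n$ and $\delta\le c/(n\log^2(nN))$. Then*

$$n\ \ge\ c\,\frac{r\,\sqrt d\,N^{1/3}}{\alpha\varepsilon\,\log^{7/3}(nN)}.$$

For $k=dN$ we have $\sqrt d\,N^{1/3}=k^{1/3}d^{1/6}$, so the two theorems meet.

**Corollary 3.** *Let $k$ be large enough, $|\mathcal X|\ge k$, $\alpha\le1/100$, $\varepsilon\le 1$, $\beta=1/2$ and $\delta=(\alpha\varepsilon/k)^2$.*

1. *If $\log|\mathcal X|$ is polylogarithmic in $k$, the sample complexity of privately learning $k$ thresholds over $\mathcal X$ is $\tilde\Theta\big(k^{1/3}/(\alpha\varepsilon)\big)$.*
2. *Among classes over $\mathcal X$ of size polynomial in $k$, the largest sample complexity of privately learning $k$ concepts is $\tilde\Theta\big(k^{1/3}\min\{k,\log|\mathcal X|\}^{1/6}/(\alpha\varepsilon)\big)$.*

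We do not determine the exponent of $\log|\mathcal H|$. The factor $r$ in Theorem 2 shows that it is at least $1$, and Theorem 1 gives $5/3$.

### Related work

**Private learning.** Kasiviswanathan et al. (2011) used the exponential mechanism of McSherry and Talwar (2007) to learn one concept from $O(\log|\mathcal H|/(\alpha\varepsilon))$ examples. Moran and Yan (2026) give a bound that is nearly linear in the Littlestone dimension. Composing $k$ such learners costs a factor of about $\sqrt k$ (Dwork, Rothblum and Vadhan, 2010). Theorem 1 improves the dependence on $k$. For few tasks and very large classes, the earlier bounds can be smaller.

**Direct sums.** Bun et al. (2015) and Dharangutte and Sanyal (2026) show that private sample complexities add up when several hard problems are placed in one class. These results concern a single label per example, and correspond to the factor $r$ in Theorem 2. The factor $\sqrt d$ comes from subproblems that share their examples. The information complexity of learning was introduced by Bassily et al. (2018).

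**Fingerprinting codes.** Bun, Ullman and Vadhan (2014) derived privacy lower bounds from fingerprinting codes. The bound of Bun et al. (2016) for thresholds uses the code of Boneh and Shaw (1998), which hides the order of the columns and compares adjacent groups of them. We apply this comparison at many scales. We combine it with a correlation argument of the kind due to Tardos (2008) and Dwork et al. (2015), using a prior on the log-odds similar to that of Peter, Tsfadia and Ullman (2024).

**Charging individual examples.** Gupta et al. (2010) showed that in private set cover an element pays for privacy only until it is covered. Related accounting appears in Kaplan, Mansour and Stemmer (2021) and Feldman and Zrnic (2021). We use this principle twice. We also need a synthetic dataset with relative error. Such datasets were constructed by Ghazi et al. (2025), building on the multiplicative weights mechanism of Hardt and Rothblum (2010), and we prove the simple variant that we need. Sharing one synthetic dataset among the $k$ tasks is an idea of Bun et al. (2016).

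### Proof Outline

Section 3 treats one copy of the thresholds. We construct a random distribution that has holes at many scales. Thresholds inside a hole are indistinguishable, so a learner that separates nearby thresholds certifies that there is no hole between them. We show that an accurate learner must produce many such certificates, and that they correlate with its sample.

Section 4 combines $rd$ independent copies of this prior. The correlations add up over the copies, whereas privacy limits the contribution of each example. This proves Theorem 2.

Section 5 gives the algorithm. It repeatedly picks a random task, draws two hypotheses that fit it well, and discards the region where they disagree. An example that matters for many tasks is soon discarded. The final hypotheses are chosen from an average over the whole process, on which every example has little influence.

## 2 Preliminaries

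#### Standard notation

We write $\log$ for the binary logarithm and $\ln$ for the natural one. All domains are finite, and domains and classes have at least two elements. For hypotheses $h,h'$, the set on which they differ is $h\triangle h'$. For a sample $S$ and $E\subseteq\mathcal X$, we write $S(E)$ for the number of examples whose point lies in $E$.

#### Learning and privacy

A sample of size $n$ is an element of $(\mathcal X\times\{0,1\}^k)^n$. A *$k$-learner* is a randomized algorithm that maps a sample to $k$ functions $g_1,\dots,g_k:\mathcal X\to\{0,1\}$. It is *proper* if they belong to $\mathcal H$.

**Definition.** A $k$-learner is *$(\alpha,\beta)$-accurate* for $\mathcal H$ if the following holds for every distribution $p$ on $\mathcal X$ and all $c_1,\dots,c_k\in\mathcal H$. Given $n$ independent examples $(x,c_1(x),\dots,c_k(x))$ with $x\sim p$, with probability at least $1-\beta$ its output satisfies $p(g_j\triangle c_j)\le\alpha$ for all $j$.

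**Definition.** Two samples are *neighbors* if they differ in one example. An algorithm $A$ is *$(\varepsilon,\delta)$-private* if for all neighbors $S,S'$ and every set $O$ of outputs,

$$\Pr[A(S)\in O]\le e^\varepsilon\Pr[A(S')\in O]+\delta.$$

Privacy is required for all samples, including those that no concepts in $\mathcal H$ fit.

#### Information cost

Our algorithm consists of a bounded number of *steps*. A step chooses an option $o$ from a finite set $\Omega$ with probability proportional to $e^{\mathrm{score}(o,S)}$. The set and the score function may depend on earlier outcomes, but the set does not otherwise depend on $S$. By a union bound, with probability at least $1-\gamma$,

$$\text{chosen score}\ \ge\ \text{maximal score}-\ln(|\Omega|/\gamma).\tag{1}$$

**Definition.** Fix neighbors $S,S'$ and the earlier outcomes, and let $f=\mathrm{score}(\cdot,S)-\mathrm{score}(\cdot,S')$. The *spread* of the step is $\max f-\min f$. Its *cost* is the variance of $f(o)$ when the step is run on $S$.

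When the spread is at most $1$, the cost is within a constant factor of the relative entropy between the two runs of the step. The next two lemmas are standard in form, and the first is a version of the moments accountant of Abadi et al. (2016). They are proved in Appendix B.

**Lemma 4.** *Let $\varepsilon,\delta\in(0,1]$ and $\lambda=(4+\ln(2/\delta))/\varepsilon$. Suppose that for all neighbors $S,S'$, with probability at least $1-\delta/2$ over a run on $S$, every step has spread at most $1/\lambda$ and the costs sum to at most $2/\lambda^2$. Then the sequence of outcomes is $(\varepsilon,\delta)$-private.*

**Lemma 5.** *Let $E_1,E_2,\dots$ be a finite sequence of events adapted to a filtration, and let $\pi_t$ be the conditional probability of $E_t$ given the past. If at most $M$ of the events can occur, then $\sum_t\pi_t\le2(M+\ln(1/\gamma))$ with probability at least $1-\gamma$.*

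## 3 The Lower Bound for Thresholds

Fix $n$ and a large power of two $N$. Put

$$\tau_a=\sqrt{6\ln N/2^a},$$

and let $a^*$ be the least integer $a$ with $N\tau_a/2^a\le1/4$. Then $2^{a^*}=\Theta((N^2\ln N)^{1/3})$, which is at most $N/2$.

For $0\le a\le a^*$, a *window of scale $a$* is an integer interval $v=[q2^a,(q+2)2^a)$ contained in $\{0,\dots,N-1\}$, where $q$ is an integer. We write $\tau_v=\tau_a$. There are at most $2N$ windows, and each point lies in at most $2\log N$ of them.

**Definition (The hard prior).** Let $U=\ln(nN^3)$, $\Lambda=400\,U\log N$ and $\theta(z)=1/(1+e^{-z})$. Draw $u=(u_v)$ with one independent entry per window, uniform on $[-U,\Lambda-U]$.

A point $x\sim p_u$ is generated as follows. Choose $z$ uniformly from $\{0,\dots,N-1\}$. For each window $v\ni z$, toss an independent coin $\xi_v\in\{0,1\}$ with mean $\theta(u_v)$. If all the coins equal $1$, set $x=z$. Otherwise the point is *erased*, and $x=0$.

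The *residuals* of the point are $\zeta_v=\xi_v-\theta(u_v)$ for $v\ni z$, and $\zeta_v=0$ for the other windows.

Since $1-\theta(z)\le\min\{1,e^{-z}\}$, the probability of erasure, averaged over $u$, is at most

$$2\log N\cdot\frac{U+1}{\Lambda}\le\frac1{100}.\tag{2}$$

A *profile* is a function $F:\{0,\dots,N-1\}\to[0,1]$. We think of $F(t)$ as the fraction of points accepted by the hypothesis returned for the threshold $\mathbf 1[x>t]$. Its distance from the correct profile is

$$\mathrm{dev}(F)=\frac1N\sum_t\Big|F(t)-\frac{N-1-t}{N}\Big|.$$

**Definition.** Let $\Delta_v$ be the average of $F$ on the left half of the window $v$ minus its average on the right half. The window is *steep* if $|\Delta_v|\ge\tau_v$. Its *weight* is

$$\omega_v=\frac{\tau_v\,\mathbf 1[v\text{ is steep}]}{\max\{1,\ \sum_{v'\text{ steep}}\tau_{v'}\}}.$$

A nearly correct profile must descend. It may do so gradually or in a few jumps, and the weights detect both.

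**Lemma 6.** *There is $\chi=O\big((\ln N/N)^{2/3}\big)$ such that every profile satisfies*

$$\frac13\Big(\frac14-2\,\mathrm{dev}(F)\Big)\le\sum_v\omega_v\le1\qquad\text{and}\qquad\sum_v\omega_v^2\,\frac{|v|}{N}\le\chi .$$

Now consider the following experiment. Draw $u$ from the prior, a uniform permutation $\sigma$ of $\{0,\dots,N-1\}$, and $m$ independent points from $p_u$. Give each point $x$ a list of $N$ labels, with $\mathbf 1[x>t]$ in position $\sigma(t)$. An arbitrary randomized algorithm reads the labeled sample and returns $o_0,\dots,o_{N-1}\in[0,1]$. Compute the weights from the profile $F(t)=o_{\sigma(t)}$. The *leak* of the $i$-th point is

$$\mathrm{leak}_i=\sum_v\omega_v\,\psi(u_v)\,\zeta_{i,v},\qquad\text{where }\psi(u_v)=\Lambda-U-u_v\in[0,\Lambda].$$

**Theorem 7 (Lower bound for thresholds).** *For every algorithm and every $0\le m\le n$,*

$$\mathbb E\sum_{i=1}^m\mathrm{leak}_i\ \ge\ \mathbb E\sum_v\omega_v-\frac6{N^2}.$$

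The leak plays the role that mutual information plays in Nachum et al. (2018). It is bounded, which allows us to handle $\delta>0$. The same prior works for all algorithms and all $m\le n$. This matters in the next section, where each copy receives a random number of examples. Lemma 6 and Theorem 7 are proved in Appendix A.1.

## 4 The Direct Sum

Let $A$ be a $k$-learner for $\mathcal T_{N,d}^r$. We may assume that $k=dN$, by giving any extra tasks the zero concept. Index the tasks by pairs $(s,j)$ with $s\in[d]$ and $0\le j<N$.

A *block* is a pair $B=(b,s)$ consisting of a copy $b\in[r]$ and a coordinate $s\in[d]$. Independently for each block, draw $u_B$ from the hard prior and a uniform permutation $\sigma_B$. These determine a learning problem.

- On copy $b$, the target of task $(s,\sigma_{(b,s)}(t))$ is the stump $\mathbf 1[x_s>t]$.
- Let $p^b$ be the distribution on copy $b$ whose coordinates are independent, with $x_s\sim p_{u_{(b,s)}}$.
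- With probability $100\alpha$ an example is *active*, and its point is drawn from $p^b$ for a uniform $b$. Otherwise its point is the origin of the first copy, where every concept is zero.

We attach a profile to each block $B=(b,s)$. Let $\bar p^B$ be the distribution $p^b$ with no erasure in coordinate $s$. It does not depend on $u_B$. Let $F_B(t)$ be the $\bar p^B$-probability that the hypothesis returned for task $(s,\sigma_B(t))$ equals $1$. This defines the weights $\omega_{B,v}$.

If example $i$ is active and lies in copy $b$, let $Z_i$ be the sum of its leaks in the $d$ blocks of that copy. Otherwise let $Z_i=0$.

The first statement says that the leaks forced by accuracy add up over all $rd$ blocks.

**Theorem 8 (Direct sum I).** *If $A$ is $(\alpha,1/2)$-accurate, then $\sum_{i=1}^n\mathbb EZ_i\ge rd/40$.*

The second says that, apart from the $\delta$ term, what privacy allows one example to leak grows only like $\sqrt d$.

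**Theorem 9 (Direct sum II).** *If $A$ is $(\varepsilon,\delta)$-private with $\varepsilon\le1$, then for every $i$,*

$$\mathbb EZ_i\le100\,\alpha\varepsilon\Lambda\sqrt{d\chi}+2\delta\Lambda d.$$

Both are proved in Appendix A.2.

**Proof of Theorem 2.** We have $\Lambda=O(\log^2(nN))$, so $\delta\le1/(160n\Lambda)$ when $c$ is small. Theorems 8 and 9 then give

$$\frac{rd}{80}\le100\,n\,\alpha\varepsilon\Lambda\sqrt{d\chi}.$$

It remains to substitute $\sqrt\chi=O((\ln N/N)^{1/3})$. ∎

## 5 The Upper Bound for Finite Classes

Let $\lambda$ be as in Lemma 4. Given the sample size $n$, set

$$D=1+\ln|\mathcal X|,\qquad K=\lceil10D\rceil,\qquad Q=\lceil\log(8/\alpha)\rceil,$$

$$\gamma=\frac{\beta\delta}{20kQDn^2},\qquad L=\ln\frac1\gamma,\qquad\ell=\ln|\mathcal H|+L,\qquad\eta=\frac1{\lambda\sqrt{20L+4QK}},$$

$$w=\frac{3\ell}\eta,\qquad\rho=16Qw,\qquad R=\Big\lfloor\frac{\alpha n}{8w}\Big\rfloor,\qquad\kappa=\frac{64\ell}{\alpha n}.$$

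The algorithm resolves distances down to about $w$ examples, and it averages over $R$ rounds. We assume that

$$272\rho\le\alpha n,\qquad8\kappa\eta\rho\le\frac1\lambda,\qquad\frac{40(\kappa\eta\rho)^2kL}{R}\le\frac1{\lambda^2}.\tag{3}$$

Let $\mathrm{err}_j(h,E)$ be the number of examples with point in $E$ whose $j$-th label differs from the value of $h$. The algorithm has four stages.

**Stage 0: test the labels.** Let $\mathrm{opt}=\max_j\min_{h\in\mathcal H}\mathrm{err}_j(h,\mathcal X)$. Choose between *abort*, with score $\eta\cdot\mathrm{opt}$, and *continue*, with score $L$. On abort, return a fixed member of $\mathcal H$ for every task. This is a test in the style of Dwork and Lei (2009).

**Stage 1: shrink the domain.** Set $X_1=\mathcal X$. Given $X_t$, define distributions on $\mathcal H$ by

$$\mu_{j,t}(h)\propto\exp\big(-\eta\cdot\mathrm{err}_j(h,X_t)\big).$$

In round $t=1,\dots,R$, choose a task $j_t$ uniformly, draw $h,h'$ independently from $\mu_{j_t,t}$, and set $X_{t+1}=X_t\setminus(h\triangle h')$.

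**Stage 2: build a synthetic measure.** Set $Y_1=X_{R+1}$ and run phases $i=1,\dots,Q$. Phase $i$ starts with mass $\nu_i(x)=n_i/|\mathcal X|$ at each $x\in Y_i$, where $n_i=n/2^{i-1}$. A point of $Y_i$ is *live* until it has been updated $K$ times in this phase.

Each step chooses among the following options, where $E$ ranges over the nonempty sets of the form $\{x\in h\triangle h':x\text{ is live}\}$ with $h,h'\in\mathcal H$:

- double $\nu_i$ on $E$, with score $\eta\,(S(E)-4\nu_i(E))$;
- halve $\nu_i$ on $E$, with score $\eta\,(\nu_i(E)/4-S(E))$;
- end the phase, with score $3\ell$.

When the phase ends, $Y_{i+1}$ is the set of points of $Y_i$ that are no longer live. The final measure $\nu$ equals $\nu_i$ on $Y_i\setminus Y_{i+1}$, and vanishes outside $Y=Y_1\setminus Y_{Q+1}$.

**Stage 3: choose the hypotheses.** For each task $j$, output $g_j\in\mathcal H$ chosen with score $-\kappa\cdot\mathrm{loss}_j(g)$, where

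$$\mathrm{loss}_j(g)=\frac1R\sum_{t=1}^R\ \mathop{\mathbb E}_{h\sim\mu_{j,t}}\nu(g\triangle h).$$

The sets $X_t$ and the measure $\nu$ are functions of earlier outcomes. Thus the sample enters Stage 3 only through the distributions $\mu_{j,t}$. The analysis consists of three lemmas, proved in Appendix A.3.

**Lemma 10 (Synthetic measure).** *For every sample and every $Y_1$, with probability at least $1-6QnD\gamma$ we have $S(Y_{Q+1})\le\alpha n/8$ and, for all $h,h'\in\mathcal H$ and $E=h\triangle h'$,*

$$\nu(E)\le4S(E\cap Y)+8Qw,\qquad S(E\cap Y)\le4\nu(E)+2Qw.$$

**Lemma 11 (Privacy).** *Under (3), the algorithm is $(\varepsilon,\delta)$-private.*

**Lemma 12 (Accuracy).** *Under (3), the algorithm is $(\alpha,\beta)$-accurate.*

**Proof of Theorem 1.** Suppose first that $k\ge\max\{D,\ln|\mathcal H|\}$. We have $w=\tilde O(\ell\sqrt D/\varepsilon)$ and $\kappa\eta\rho=3072\,Q\ell^2/(\alpha n)$. The first condition in (3) implies $R\ge\alpha n/(16w)$. Since $L$ depends only logarithmically on $n$, all three conditions hold for some

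$$n=\tilde O\left(\frac{\ell\sqrt D+\ell^2+k^{1/3}D^{1/6}\ell^{5/3}}{\alpha\varepsilon}\right).$$

The last term dominates up to logarithmic factors, and Lemmas 11 and 12 apply.

For smaller $k$ we use the known algorithm. Choose each $g_j$ with score $-\mathrm{err}_j(g,\mathcal X)/(2\lambda\sqrt k)$. This is private by Lemma 4. By (1), with probability $1-\beta/2$ each $g_j$ makes at most $2\lambda\sqrt k\ln(2k|\mathcal H|/\beta)$ mistakes on the sample. By the Chernoff bound, $n=\tilde O(\sqrt k\log|\mathcal H|/(\alpha\varepsilon))$ suffices. This is within the stated bound when $k\le D$, and also when $k\le\ln|\mathcal H|$. ∎

**Proof of Corollary 3.** The upper bounds follow from Theorem 1. For the lower bounds we may assume $n\le k/(\alpha\varepsilon)$, and then $\delta$ meets the condition of Theorem 2. Take $N_0$ to be a power of two and $r=1$. Set $d=1$ for the first part, and $d=\min\{\lfloor k/N_0\rfloor,\lfloor\log|\mathcal X|/\log k\rfloor\}$ for the second. Let $N$ be the largest power of two not exceeding $k/d$. Then $N^d\le|\mathcal X|$ and $|\mathcal T_{N,d}|\le k$, and Theorem 2 gives the claim. ∎

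## 6 Discussion and Directions for Further Work

Noiseless labels change the exponent in the direct sum problem. For thresholds over a domain of polynomial size, $k$ agnostic tasks require about $\sqrt k$ examples, while $k$ realizable tasks require about $k^{1/3}$. The saving depends on the tasks sharing a marginal distribution of low dimension. Theorem 2 shows that it disappears gradually as the dimension approaches $k$.

The remaining polynomial gap is in $\log|\mathcal H|$. Our analysis allows a single example to move $\mu_{j,t}$ by about $\log|\mathcal H|$ in the metric defined by $\nu$. Reducing this to a constant would make Theorem 1 linear in $\log|\mathcal H|$.

It would also be interesting to treat infinite classes. Can $\log|\mathcal H|$ and $\log|\mathcal X|$ be replaced by the Littlestone dimensions of the class and of its dual?

Finally, our algorithm enumerates the class and the domain. For which classes can the square root be beaten in time polynomial in $k$, $\log|\mathcal H|$ and $\log|\mathcal X|$?

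## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
- R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. *ALT*, 2018.
- D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 1998.
- M. Bun, K. Nissim and U. Stemmer. Simultaneous private learning of multiple concepts. *ITCS*, 2016.
- M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- P. Dharangutte and A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
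- C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and S. Sachdeva. PREM: Privately answering statistical queries with relative error. *COLT*, 2025.
- A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.
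- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- I. Nachum, J. Shafer and A. Yehudayoff. A direct sum result for the information complexity of learning. *COLT*, 2018.
- N. Peter, E. Tsfadia and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. *COLT*, 2024.
- G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.

## Appendix A. Proofs

### A.1 Lower Bound for Thresholds

**Proof of Lemma 6.** Let $T=\sum_{v\text{ steep}}\tau_v$, so that $\sum_v\omega_v=\min\{1,T\}$. Since $\omega_v\le\tau_v$,

$$\sum_v\omega_v^2\frac{|v|}N\le\max_{a\le a^*}\frac{\tau_a2^{a+1}}N=\frac{2\sqrt{6\cdot2^{a^*}\ln N}}{N}.$$

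We take the right side as $\chi$. It is $O((\ln N/N)^{2/3})$.

It remains to bound $T$ from below. Write $\Delta_{a,q}$ for the difference at the window $[q2^a,(q+2)2^a)$. Let $m_a$ be the number of steep windows of scale $a$, and let $V_a$ be the sum of $|\Delta_{a,q}|$ over them.

The average of $F$ on the first half of the domain exceeds its average on the second half by at least $\frac12-2\,\mathrm{dev}(F)$. Hence the averages on some two dyadic intervals of length $2^{a^*}$ differ by at least this much. By telescoping, $\sum_q|\Delta_{a^*,q}|\ge\frac12-2\,\mathrm{dev}(F)$. The windows that are not steep contribute at most $N\tau_{a^*}/2^{a^*}\le\frac14$. Therefore

$$V_{a^*}\ge\tfrac14-2\,\mathrm{dev}(F).$$

Consecutive scales are related by the identity

$$\Delta_{a,q}=\tfrac12\Delta_{a-1,2q}+\Delta_{a-1,2q+1}+\tfrac12\Delta_{a-1,2q+2}.$$

Apply the triangle inequality and sum over the steep windows of scale $a$. Each window of scale $a-1$ receives total coefficient at most $1$, so the steep ones contribute at most $V_{a-1}$. The others contribute at most $2\tau_{a-1}m_a\le3\tau_am_a$. Thus

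$$V_a\le V_{a-1}+3\tau_am_a.$$

Since $\tau_0>1$, we have $V_0=0$. It follows that $V_{a^*}\le3T$, so $T\ge\frac13(\frac14-2\,\mathrm{dev}(F))$. This lower bound is less than $1$, so it also holds for $\min\{1,T\}$. ∎

**Proof of Theorem 7.** Fix a window $v$ of scale $a$, and let $G(z)=\mathbb E[\omega_v\mid u_v=z]$.

*The value of $G$ at a hole.* Suppose $u_v=-U$. Except with probability $me^{-U}\le N^{-3}$, all the coins tossed for $v$ equal $0$. In that case no nonzero sample point lies in $v$, so all the thresholds $t\in v$ label the sample identically.

Condition on such points, on the coins of the algorithm, and on the values of $\sigma$ outside $v$. The labeled sample and the outputs are now fixed, while $\sigma$ is still a uniform bijection from $v$ to a fixed set of positions. The left half of $v$ therefore receives $2^a$ values drawn without replacement from a fixed list of $2^{a+1}$ values in $[0,1]$. Moreover, $\Delta_v$ is twice the difference between their average and the average of the list. By Theorem 13,

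$$\Pr[|\Delta_v|\ge\tau_a]\le2\exp(-2^a\tau_a^2/2)=2N^{-3}.$$

Since $\omega_v\le1$, we obtain $G(-U)\le3N^{-3}$.

*The derivative of $G$.* The parameter $u_v$ affects $\omega_v$ only through the coins tossed for $v$. Which points toss such a coin does not depend on $u_v$. For a coin with mean $\theta(z)$ and outcome $\xi$, the derivative of the log-probability in $z$ is $\xi-\theta(z)$. Differentiating the finite sum over the outcomes of these coins gives

$$G'(z)=\mathbb E\Big[\omega_v\sum_i\zeta_{i,v}\ \Big|\ u_v=z\Big].$$

Integration by parts now yields

$$\mathbb E\,\omega_v-G(-U)=\frac1\Lambda\int_{-U}^{\Lambda-U}\psi(z)G'(z)\,dz=\mathbb E\Big[\omega_v\psi(u_v)\sum_i\zeta_{i,v}\Big].$$

Summing over the at most $2N$ windows proves the theorem. ∎

### A.2 Direct Sum

**Proof of Theorem 8.** Fix a block $B=(b,s)$. Condition on which examples are active and on the copy to which each of them belongs.

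The data of the block are the $s$-th coordinates of the active examples in copy $b$, together with their labels for the tasks $(s,\cdot)$. These are distributed as in the experiment of Section 3. The parameters, permutations and data of all other blocks are independent of those of $B$, so we may regard them as coins of the algorithm.

The distribution $\bar p^B$ is determined by these coins. Hence the acceptance probabilities under $\bar p^B$ of the hypotheses for the tasks $(s,\cdot)$ are legitimate outputs $o_0,\dots,o_{N-1}$, and Theorem 7 applies. Removing the conditioning and summing over blocks,

$$\sum_i\mathbb EZ_i\ \ge\ \mathbb E\sum_B\sum_v\omega_{B,v}-\frac{6rd}{N^2}.\tag{4}$$

Let $e_B$ be the probability of erasure under $p_{u_B}$. The total variation distance between $\bar p^B$ and $p^b$ is at most $e_B$. Under $\bar p^B$, the stump $\mathbf 1[x_s>t]$ has mean $(N-1-t)/N$. So if $g$ and $c$ are the output and the target of task $(s,\sigma_B(t))$, then

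$$\Big|F_B(t)-\frac{N-1-t}N\Big|\le p^b(g\triangle c)+e_B.$$

Let $\mathcal G$ be the event that all outputs have error at most $\alpha$. It has probability at least $1/2$. On $\mathcal G$, every task satisfies $\frac1r\sum_bp^b(g\triangle c)\le\frac1{100}$, and therefore

$$\frac1{rd}\sum_B\mathrm{dev}(F_B)\le\frac1{100}+\frac1{rd}\sum_Be_B .$$

We apply Lemma 6 on $\mathcal G$, and use the nonnegativity of the weights outside $\mathcal G$. Together with (2), this gives

$$\frac1{rd}\,\mathbb E\sum_B\sum_v\omega_{B,v}\ \ge\ \frac13\left(\frac12\Big(\frac14-\frac2{100}\Big)-\frac2{100}\right)>\frac1{32}.$$

For large $N$, the theorem follows from (4). ∎

**Proof of Theorem 9.** Run $A$ on the sample in which example $i$ is replaced by a fresh example from the same learning problem. Define $Z_i'$ like $Z_i$, using the weights from this run and the residuals of the original example $i$. By Lemma 6, both variables are at most $\Lambda d$ in absolute value.

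Condition on everything except the coins of $A$. Then $Z_i$ and $Z_i'$ are the same function of the output of $A$ on two neighboring samples. Integrating the privacy inequality over level sets, and then removing the conditioning, we get

$$\mathbb E(Z_i)_+\le e^\varepsilon\,\mathbb E(Z_i')_++\delta\Lambda d,\qquad\mathbb E(Z_i)_-\ge e^{-\varepsilon}\,\mathbb E(Z_i')_--\delta\Lambda d.$$

As $\varepsilon\le1$, it follows that

$$\mathbb EZ_i\le\mathbb EZ_i'+2\varepsilon\,\mathbb E|Z_i'|+2\delta\Lambda d.$$

Now condition on the learning problem, on the weights of the second run, and on the original example being active in copy $b$. Its residuals have mean zero, are uncorrelated, and satisfy $\mathbb E\zeta_v^2\le|v|/(4N)$. By Lemma 6, $Z_i'$ has conditional mean zero and conditional variance at most $\Lambda^2d\chi/4$.

The example is active with probability $100\alpha$, and otherwise $Z_i'=0$. Thus $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le50\alpha\Lambda\sqrt{d\chi}$. ∎

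### A.3 Proofs for Section 5

**Proof of Lemma 10.** Each update involves a live point, so a phase has at most $K|\mathcal X|+1$ steps. A step has at most $2|\mathcal H|^2+1$ options. Call it *typical* if the chosen score is within $2\ell$ of the maximum. By (1), each step is typical with conditional probability at least $1-\gamma$.

Assume that $S(Y_i)\le n_i$, which is true for $i=1$. Consider the potential

$$\Psi=\sum_{x\in Y_i}\Big(\nu_i(x)+S(\{x\})\ln\frac{n_i}{\nu_i(x)}\Big).$$

It starts at a value of at most $n_iD$. Every term is nonnegative, because $S(\{x\})\le n_i$ and $\ln z\le z$.

Ending the phase has score $3\ell$, so a typical update has score at least $\ell\ge\eta$. There are two cases.

- If it doubles $\nu_i$ on $E$, then $S(E)\ge4\nu_i(E)+1$. The potential drops by $S(E)\ln2-\nu_i(E)\ge(S(E)+1)/5$.
- If it halves $\nu_i$ on $E$, then $\nu_i(E)\ge4(S(E)+1)$. The potential drops by $\nu_i(E)/2-S(E)\ln2\ge(S(E)+1)/5$.

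So, as long as all steps are typical, the updates of the phase satisfy

$$\sum(S(E)+1)\le5n_iD.$$

In particular there are at most $5nD$ updates. Every point of $Y_{i+1}$ was updated $K\ge10D$ times, so $S(Y_{i+1})\le n_i/2=n_{i+1}$, and the induction continues.

Consequently, the first atypical step, if there is one, is among the first $6QnD$ steps. With probability at least $1-6QnD\gamma$ there is none, and then $S(Y_{Q+1})\le n/2^Q\le\alpha n/8$.

When a phase ends with a typical step, all scores are at most $5\ell\le2\eta w$. Hence every set $E=(h\triangle h')\cap(Y_i\setminus Y_{i+1})$ satisfies

$$\nu(E)\le4S(E)+8w,\qquad S(E)\le4\nu(E)+2w.$$

Summing over the $Q$ phases completes the proof. ∎

The next two proofs share an observation. Call $h$ *good for $(j,t)$* if $\mathrm{err}_j(h,X_t)\le w$. If $\eta\cdot\mathrm{opt}\le2L$, then (1) and the inequality $2L+\ell\le\eta w$ give

$$\Pr_{h\sim\mu_{j,t}}[h\text{ is good for }(j,t)]\ge1-\gamma\qquad\text{for all }j,t.\tag{5}$$

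Two hypotheses that are good for $(j,t)$ differ on at most $2w$ examples in $X_t$, and $Y\subseteq X_t$. So when the conclusion of Lemma 10 holds,

$$\nu(h\triangle h')\le\begin{cases}\rho&\text{if }h,h'\text{ are both good for }(j,t),\\ 5n&\text{for all }h,h'\in\mathcal H.\end{cases}\tag{6}$$

The second line uses $8Qw\le n$, which follows from (3).

**Proof of Lemma 11.** Let $S$ and $S'$ differ in one example, whose point is $x$ in $S$ and $x'$ in $S'$. We verify the hypothesis of Lemma 4. All probabilities, and the distributions $\mu_{j,t}$, refer to the run on $S$. In Stages 0, 1 and 2, each score changes by at most $\eta$, so each spread is at most $2\eta\le1/\lambda$.

*Stage 0.* The cost is at most $\eta^2$. If $\eta\cdot\mathrm{opt}>2L$, the algorithm aborts with probability at least $1-\gamma$, and there is nothing more to check. We may therefore assume (5).

*Stage 1.* Define

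$$\pi_{j,t}=\Pr_{h,h'\sim\mu_{j,t}}\big[(h\triangle h')\cap X_t\cap\{x,x'\}\ne\emptyset\big].$$

Consider the event that round $t$ removes $x$ or $x'$. It occurs in at most two rounds. Its conditional probability is $\frac1k\sum_j\pi_{j,t}$ before $j_t$ is chosen, and $\pi_{j_t,t}$ afterwards. We apply Lemma 5 to both filtrations and use $L\ge2$. With probability at least $1-2\gamma$,

$$\sum_t\pi_{j_t,t}\le4L\qquad\text{and}\qquad\sum_t\sum_j\pi_{j,t}\le4kL.\tag{7}$$

Choosing $j_t$ costs nothing. Let $f_{j,t}$ be the difference between the scores that define $\mu_{j,t}$ on $S$ and on $S'$. We have $f_{j,t}(h)=f_{j,t}(h')$ unless the event defining $\pi_{j,t}$ occurs. Hence

$$\mathrm{Var}(f_{j,t})=\tfrac12\,\mathbb E\big(f_{j,t}(h)-f_{j,t}(h')\big)^2\le2\eta^2\pi_{j,t}.$$

There are two draws per round, so the stage costs at most $16\eta^2L$.

*Stage 2.* The two samples give an option the same score unless it updates $x$ or $x'$. The cost of a step is therefore at most $\eta^2$ times the probability of choosing such an option. At most $2QK$ such options are ever chosen. By Lemma 5, with probability at least $1-\gamma$ the stage costs at most $\eta^2(4QK+2L)$.

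The first three stages together cost at most $\eta^2(20L+4QK)=1/\lambda^2$.

*Stage 3.* Assume (6) and (7). Fix $j$, $t$ and $g$. Write $\mu=\mu_{j,t}$, $f=f_{j,t}$ and $\phi(h)=\nu(g\triangle h)$. Given the same earlier outcomes, the corresponding distribution for $S'$ is $\mu'\propto\mu e^{-f}$. For independent $h,h'\sim\mu$,

$$\mathbb E_{\mu'}\phi-\mathbb E_\mu\phi=\frac{\mathbb E\big[(e^{-f(h)}-e^{-f(h')})(\phi(h)-\phi(h'))\big]}{2\,\mathbb E_\mu e^{-f}}.$$

We bound the parts of this expression separately.

- The first factor is at most $e^\eta-e^{-\eta}$ in absolute value, and it is nonzero with probability at most $\pi_{j,t}$.
- The second factor is at most $\nu(h\triangle h')$ in absolute value. By (5) and (6), this is always at most $5n$, and it exceeds $\rho$ with probability at most $2\gamma$.
- The denominator is at least $2e^{-\eta}$.

Since $(e^{2\eta}-1)/2\le2\eta$ and $10\gamma n\le1/n\le\rho/R$, we get

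$$|\mathbb E_{\mu'}\phi-\mathbb E_\mu\phi|\le2\eta\,(\rho\,\pi_{j,t}+10\gamma n)\le2\eta\rho\Big(\pi_{j,t}+\frac1R\Big).$$

Put $I_j=\frac1R\big(1+\sum_t\pi_{j,t}\big)$. Averaging over $t$ shows that every score in the choice of $g_j$ changes by at most $2\kappa\eta\rho I_j$. We have $I_j\le2$, and (7) gives $\sum_jI_j\le5kL/R$.

By (3), each spread is at most $8\kappa\eta\rho\le1/\lambda$, and the cost of the stage is at most

$$4(\kappa\eta\rho)^2\sum_jI_j^2\le\frac{40(\kappa\eta\rho)^2kL}{R}\le\frac1{\lambda^2}.$$

The excluded events have total probability at most $(3+6QnD)\gamma\le\delta/2$. Lemma 4 now applies. ∎

**Proof of Lemma 12.** Suppose the sample is labeled by $c_1,\dots,c_k\in\mathcal H$. Then $\mathrm{opt}=0$, so (5) holds and the algorithm aborts with probability at most $\gamma$.

Except with probability $2R\gamma$, all hypotheses drawn in Stage 1 are good. Each round then removes at most $2w$ examples, so $S(\mathcal X\setminus Y_1)\le\alpha n/4$. Assume also the conclusion of Lemma 10. Then $S(\mathcal X\setminus Y)\le3\alpha n/8$.

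The target $c_j$ is good for $(j,t)$ in every round. By (5) and (6),

$$\mathrm{loss}_j(c_j)\le\rho+5\gamma n\le2\rho.$$

By (1), except with probability $k\gamma$ we have $\mathrm{loss}_j(g_j)\le2\rho+\ell/\kappa$ for all $j$. The triangle inequality gives

$$\nu(g_j\triangle c_j)\le\mathrm{loss}_j(g_j)+\mathrm{loss}_j(c_j)\le4\rho+\frac{\alpha n}{64}.$$

By Lemma 10 and (3),

$$S(g_j\triangle c_j)\le\frac{3\alpha n}8+4\nu(g_j\triangle c_j)+2Qw\le\frac{3\alpha n}8+\frac{\alpha n}{16}+17\rho\le\frac{\alpha n}2.$$

Finally, a pair $g,c\in\mathcal H$ with $p(g\triangle c)>\alpha$ satisfies $S(g\triangle c)\le\alpha n/2$ with probability at most $e^{-\alpha n/8}$, by the Chernoff bound. Since $\alpha n\ge16\ell$, the probability that some pair does so is at most $|\mathcal H|^2e^{-2\ell}\le\gamma$.

The total probability of failure is at most $(2+2R+6QnD+k)\gamma\le\beta$. ∎

## Appendix B. Miscellaneous

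**Proof of Lemma 4.** Consider a step with spread at most $1/\lambda$ and cost $V$. Let $P$ and $P'$ be its distributions on $S$ and $S'$. Shift $f$ by a constant so that $\mathbb E_Pf=0$. Then $|f|\le1/\lambda$ and $P/P'=e^f\,\mathbb E_Pe^{-f}$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\lambda\ge1$,

$$\mathbb E_P(P/P')^\lambda=\mathbb E_Pe^{\lambda f}\cdot\big(\mathbb E_Pe^{-f}\big)^\lambda\le e^{\lambda^2V+\lambda V}\le e^{2\lambda^2V}.$$

Multiply the factors $(P/P')^\lambda e^{-2\lambda^2V}$ along a run on $S$, stopping before the first step whose spread exceeds $1/\lambda$. The spread and cost of a step are determined by the earlier outcomes. The product is therefore a nonnegative supermartingale that starts at $1$.

Suppose a run satisfies the bounds in the lemma and its likelihood ratio exceeds $e^\varepsilon$. Then the product exceeds $e^{\lambda\varepsilon-4}=2/\delta$. By Markov's inequality this has probability at most $\delta/2$. Hence the likelihood ratio exceeds $e^\varepsilon$ with probability at most $\delta$, which implies the privacy inequality. ∎

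**Proof of Lemma 5.** The conditional expectation of $e^{-\mathbf 1[E_t]}$ is $1-(1-1/e)\pi_t\le e^{-\pi_t/2}$. Therefore $\exp\big(\frac12\sum_t\pi_t-\sum_t\mathbf 1[E_t]\big)$ has expectation at most $1$. By Markov's inequality, it is at most $1/\gamma$ with probability at least $1-\gamma$. Since $\sum_t\mathbf 1[E_t]\le M$, the lemma follows. ∎

**Theorem 13 (Hoeffding, 1963).** *Draw $m$ values without replacement from a finite list of numbers in $[0,1]$. For every $t>0$, the probability that their average differs from the average of the list by at least $t$ is at most $2e^{-2mt^2}$.*
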